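# On Superlinear Stability of Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear multistage stochastic programs with fixed complete recourse and random costs, technology matrices and right-hand sides, and we replace the underlying process by a nonanticipative approximation. Known general stability estimates are at best linear in the distance between the two processes. We assume convex state spaces and optimal decisions of polynomial growth for both programs. The conditional distributions are assumed to have bounded densities and finite moments, and to depend on the history with smoothness $1+\alpha$ in a Fortet–Mourier sense and $\alpha$ in total variation, where $0<\alpha\le1$. The change of the optimal value is then bounded, up to a constant, by a conditional bias plus $\varepsilon^{\min\{1+\alpha,\,2p/(p+1)\}}$, where $\varepsilon$ is a weighted $L^p$-distance. A factor $\log^\alpha(1/\varepsilon)$ appears when the two exponents coincide. The bias drops out for stagewise clustering with conditional means as nodes. For every $\alpha$ and $p$ the rate, including the logarithm, is optimal over the class of programs with given regularity and growth constants.

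*AMS subject classification:* 90C15, 90C31

*Key words:* stochastic programming, multistage, stability, scenario trees, saddle functions

## Introduction

A multistage stochastic program is usually solved after its data process $\boldsymbol\xi$ has been replaced by a simpler process $\tilde{\boldsymbol\xi}$, and one needs to know how far the optimal value $v$ moves. Heitsch, Römisch, and Strugarek (2006) bounded the change by an $L^p$-distance plus a distance between filtrations. Küchler (2008, Theorem 3) removed the second term for nonanticipative approximations of processes with Lipschitz continuous conditional distributions. Under a growth condition on optimal decisions, he obtained
$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\gamma\,\mathbb E\big[\max\{1,\|\boldsymbol\xi\|,\|\tilde{\boldsymbol\xi}\|\}^{m_1}\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\big].$$
Jiang and Chen (2018) revisited his argument, again with a bound of first order. Much of the later theory rests on Lipschitz continuity of $v$ in the nested distance; see Pflug and Pichler (2012, 2026). Blanchet, Larsson, Park, and Wiesel (2024) and Acciaio, Hou, and Pammer (2025) bound the nested distance of regular processes by powers of the Wasserstein distance with exponents below one. None of these estimates gives an error of smaller order than $h$ for a tree of mesh $h$.

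In numerical integration more is known. If every node is the conditional mean of its cell, smooth functions are integrated with an error of second order (Pagès, 1998). Pagès and Sagna (2018) obtained such bounds for smooth functions of uncontrolled Markov chains. Lemaire, Montes, and Pagès (2020) treated convex and piecewise smooth integrands for optimal quantizers in dimension one. Recourse functions, however, have kinks, and they are neither convex nor concave when the same observation enters the constraints and the costs, or the constraints and the forecast. Frauendorfer (1996) and Kuhn (2005) used a saddle structure of these functions to construct particular trees that give convergent lower and upper bounds.

The purpose of this paper is to prove a stability estimate of order higher than one for arbitrary nonanticipative approximations. We work on convex state spaces and retain the growth conditions. We also require bounded conditional densities and a smoothness of order $1+\alpha$ in the history, made precise in Assumption 2.2. The first-order part of the error then reduces to a conditional bias. The remainder has order $\min\{1+\alpha,2p/(p+1)\}$ in a weighted $L^p$-distance, with a logarithm when the two numbers agree. For compact data and $\alpha=1$, a tree of conditional means with mesh $h$ has error $O(h^2\log(1/h))$, although its nested distance from $\boldsymbol\xi$ is at least of order $h$. An estimate of Küchler's form is the endpoint $\alpha=0$. For $\alpha>0$ our hypotheses are stronger than his, and we show that neither the densities nor the additional smoothness can simply be dropped.

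In Theorem 1 we write the recourse function as the restriction to the diagonal of a function that is semiconcave in one argument and convex in the other. Theorem 2, the main new tool, shows that the gradient of such a restriction oscillates little on average. Its proof rests on the observation that the gaps between Frauendorfer's barycentric bounds telescope along the diagonal. The stability result is Theorem 3, and the examples in the Appendix show that its rate is optimal.

**Notation and Conventions.** Bold letters stand for random variables, and $\xi^t=(\xi_1,\dots,\xi_t)$. Norms are Euclidean, $\mathbb B(y,r)$ is an open ball, and $|E|$ is the Lebesgue measure of a set $E$. We write $w(z_1,\dots,z_k)\triangleq\max\{1,\|z_1\|,\dots,\|z_k\|\}$. The constants $C$ and $n$ may increase from line to line. They depend only on $s,T,\alpha,p$ and on the constants in (2), (8) and Assumptions 2.1 and 2.2. In particular, the numbers of variables and constraints enter only through those constants.

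## 1 Problem Formulation

Let $T\ge2$, let $\Xi_1=\{\xi_1\}$ and $\Xi_2,\dots,\Xi_T$ be closed convex subsets of $\mathbb R^s$, and put $\Xi^t\triangleq\Xi_1\times\dots\times\Xi_t$. The process $\boldsymbol\xi$ takes values in $\Xi^T$, which may be larger than its support. The distribution of $\boldsymbol\xi_{t+1}$ given $\boldsymbol\xi^t=a$ is described by a Borel kernel $P_t(\cdot\,|\,a)$ on $\Xi_{t+1}$, defined for every $a\in\Xi^t$.

Let $X_0=\{0\}$, let $X_1,\dots,X_T\subset\mathbb R^m$ be polyhedra, and let $b_t(\cdot)$, $A_{t,1}(\cdot)$ and $h_t(\cdot)$ be affine. We suppose that the recourse is complete, that is,
$$M_t(x,\eta)\triangleq\{x'\in X_t:\ A_{t,0}x'+A_{t,1}(\eta)x=h_t(\eta)\}\neq\emptyset\qquad\text{for }x\in X_{t-1},\ \eta\in\Xi_t.$$
A *feasible decision* for $\boldsymbol\xi$ consists of $\sigma(\boldsymbol\xi^t)$-measurable vectors $\boldsymbol x_t$ with finite moments of all orders, such that $\boldsymbol x_0=0$ and $\boldsymbol x_t\in M_t(\boldsymbol x_{t-1},\boldsymbol\xi_t)$ almost surely. With $\mathcal S(\boldsymbol\xi)$ denoting the set of these decisions, the program reads
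$$v(\boldsymbol\xi)\triangleq\inf_{\boldsymbol x\in\mathcal S(\boldsymbol\xi)}\mathbb E\sum_{t=1}^T\langle b_t(\boldsymbol\xi_t),\boldsymbol x_t\rangle. \tag{1}$$

A set-valued mapping with convex polyhedral graph is Lipschitz continuous on its domain in the Hausdorff distance $d_H$ (Rockafellar and Wets, 1998, Example 9.35). Hence there are constants $M$ and $B$ with
$$\begin{gathered}d_H\big(M_t(x,\eta),M_t(x',\eta')\big)\le M\,w(x,x',\eta,\eta')\,\big(\|x-x'\|+\|\eta-\eta'\|\big),\\ \|b_t(\eta)\|\le B\,w(\eta),\qquad\|b_t(\eta)-b_t(\eta')\|\le B\|\eta-\eta'\|.\end{gathered}\tag{2}$$

**Remark 1.1.** The graph of $M_t$ need not be convex, but it becomes convex when either argument is fixed. Therefore $\operatorname{dist}(x',M_t(x,\eta))$ is convex in $(x',x)$ for fixed $\eta$, and convex in $(x',\eta)$ for fixed $x$.

## 2 Saddle Structure of the Recourse Function

Put $V_{T+1}\triangleq0$. For $a=(a_1,\dots,a_t)\in\Xi^t$ define
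$$Q_t(a,x')\triangleq\langle b_t(a_t),x'\rangle+\int V_{t+1}((a,y),x')\,P_t(dy\,|\,a),\qquad V_t(a,x)\triangleq\inf_{x'\in M_t(x,a_t)}Q_t(a,x'), \tag{3}$$
where the integral is absent for $t=T$. The induction in Theorem 1 will show that these functions are well defined. Our first assumption is the polynomial form of the growth condition of Küchler (2008, Assumption 2.3 and Remark 2.4). It is automatic when the sets $X_t$ are bounded.

**Assumption 2.1.** *There are $L,\ell\ge1$ such that, for all $t$, $a\in\Xi^t$ and $x\in X_{t-1}$, the infimum in (3) is attained at a point of norm at most $L\,w(a,x)^\ell$.*

Let $\mathbb F_k$ be the class of functions on $\Xi_{t+1}$ with $|f(y)-f(y')|\le w(y,y')^{k-1}\|y-y'\|$. These are the test functions of the Fortet–Mourier metric of order $k$. We write $P_tf(a)\triangleq\int f(y)P_t(dy\,|\,a)$ and fix $\alpha\in[0,1]$.

**Assumption 2.2.** *For every $k\in\mathbb N$ there are constants $K_k$ and $n_k$ such that the following holds for all $t<T$, $a,a'\in\Xi^t$ and $f\in\mathbb F_k$, with $W\triangleq K_kw(a,a')^{n_k}$.*

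*(i) $\int w(y)^kP_t(dy\,|\,a)\le K_kw(a)^{n_k}$ and $|P_tf(a')-P_tf(a)|\le W\|a'-a\|$.*

*If $\alpha>0$, we require in addition:*

*(ii) There is a vector $g$, independent of $a'$, with $\|g\|\le K_kw(a)^{n_k}$ and*
$$|P_tf(a')-P_tf(a)-\langle g,a'-a\rangle|\le W\|a'-a\|^{1+\alpha}. \tag{4}$$
*Moreover,*
$$\int w(y)^k\,\big|P_t(\cdot\,|\,a')-P_t(\cdot\,|\,a)\big|(dy)\le W\|a'-a\|^\alpha. \tag{5}$$

*(iii) $P_t(\cdot\,|\,a)$ has a Lebesgue density bounded by $K_1w(a)^{n_1}$.*

**Remark 2.3.** Condition (i) corresponds to Assumption 2.6 of Küchler (2008), with unspecified polynomial weights. Since $\|a-a'\|\le2w(a,a')$, Assumption 2.2 for one value of $\alpha$ implies it for all smaller values. Lemma A.1 verifies it for nonlinear autoregressions with history-dependent volatility and, for instance, normal or uniform innovations.

Following the terminology of Cannarsa and Sinestrari (2004), we call a function $f$ on a convex set *$\Lambda$-semiconcave* (of order $1+\alpha$) if
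$$\lambda f(a)+(1-\lambda)f(a')-f(\lambda a+(1-\lambda)a')\le\Lambda\,\lambda(1-\lambda)\|a-a'\|^{1+\alpha} \tag{6}$$
for all $a,a'$ and $\lambda\in[0,1]$. A finite-valued infimum of $\Lambda$-semiconcave functions is again $\Lambda$-semiconcave.

The following theorem separates the two roles of the current observation. Saddle properties of this kind underlie the work of Frauendorfer (1996) and Kuhn (2005).

**Theorem 1.** *Let Assumptions 2.1 and 2.2 hold. There are $C$ and $n$ such that the following is true for every $t$ and $\rho\ge1$, with $\Lambda\triangleq C\rho^n$, when $a\in\Xi^t$, $\eta\in\Xi_t$ and $x\in X_{t-1}$ are restricted to norm at most $\rho$.*

*(i) The function $V_t(a,x)$ is bounded in modulus by $\Lambda$, is $\Lambda$-Lipschitz, and is convex in $x$.*

*(ii) For every $x$ there is a $\Lambda$-Lipschitz function $F(a,\eta)$, $\Lambda$-semiconcave in $a$ and convex in $\eta$, such that $V_t(a,x)=F(a,a_t)$.*

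*Proof.* We use backward induction. We first show that $Q_t$ is convex in $x'$ and that, on $\{\|a\|,\|x'\|\le\rho\}$, it is bounded, Lipschitz, and semiconcave in $a$, with constants $C\rho^n$. The cost term has these properties by (2), since it is affine in each argument. This settles the claim for $t=T$.

Let $t<T$ and put $f_a(y)\triangleq V_{t+1}((a,y),x')$. By the induction hypothesis, $f_a\in C\rho^n\mathbb F_{n+1}$. For fixed $y$, the function $V_{t+1}((a,y),x')$ is convex in $x'$. It is also bounded, Lipschitz in $(a,x')$ and semiconcave in $a$, with constants $C\rho^nw(y)^n$. Convexity of $Q_t$ follows, and boundedness and Lipschitz continuity follow from Assumption 2.2(i). For $\alpha=0$, Lipschitz continuity implies semiconcavity.

For $\alpha>0$, let $c=\lambda a+(1-\lambda)a'$ and abbreviate $P_a=P_t(\cdot\,|\,a)$. Then
$$\begin{aligned}\lambda\!\int\! f_a\,dP_a&+(1-\lambda)\!\int\! f_{a'}\,dP_{a'}-\!\int\! f_c\,dP_c\\ ={}&\int\big(\lambda f_a+(1-\lambda)f_{a'}-f_c\big)\,dP_c+\int f_c\,d\big(\lambda P_a+(1-\lambda)P_{a'}-P_c\big)\\&+\lambda\int(f_a-f_c)\,d(P_a-P_c)+(1-\lambda)\int(f_{a'}-f_c)\,d(P_{a'}-P_c).\end{aligned}$$
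Each term on the right is at most $C\rho^n\lambda(1-\lambda)\|a-a'\|^{1+\alpha}$. For the first we use semiconcavity and the moment bound. For the second we use (4) at the point $c$, where the linear parts cancel. For the last two we use Lipschitz continuity in $a$ together with (5). This proves the claim on $Q_t$.

We pass to $V_t$ by exact penalization. Put $R\triangleq L\rho^\ell$, let $\Lambda_0\le C\rho^n$ be a Lipschitz constant of $Q_t$ on $\{\|a\|,\|x'\|\le3R\}$, and define
$$F(a,\eta;x)\triangleq\min_{x'\in X_t,\ \|x'\|\le R}\Big\{Q_t(a,x')+\Lambda_0\operatorname{dist}\big(x',M_t(x,\eta)\big)\Big\}. \tag{7}$$
By (2), this function is Lipschitz in $(a,\eta,x)$ with constant $C\rho^n$. It inherits semiconcavity in $a$ from $Q_t$. By Remark 1.1, it is convex in $\eta$ and convex in $x$.

Now let $\eta=a_t$. The minimizer from Assumption 2.1 is admissible in (7), so $F\le V_t$. It also shows that the projection $x''$ of any admissible $x'$ onto $M_t(x,a_t)$ has norm at most $3R$. The expression in braces is therefore at least $Q_t(a,x'')\ge V_t(a,x)$. Thus $F(a,a_t;x)=V_t(a,x)$. Finally, $V_t(a,x)$ is a value of $Q_t$ at a point of norm at most $R$, which gives the bound on $|V_t|$. $\square$

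## 3 Approximations

The function $Q_t$ is continuous and $M_t$ has closed graph. Hence the minimizers in Assumption 2.1 can be chosen as Borel functions of $(a,x)$ (Rockafellar and Wets, 1998, Theorem 14.37). Applying them successively along a $\Xi^T$-valued process $\tilde{\boldsymbol\xi}$ gives a decision that we call *greedy*. It satisfies
$$\|\boldsymbol x_t\|\le\bar L\,w(\tilde{\boldsymbol\xi}^t)^{\bar\ell},\qquad t=1,\dots,T, \tag{8}$$
with constants determined by $L$, $\ell$ and $T$. We fix $\bar L$ and $\bar\ell$ at least this large, and call every decision that satisfies (8) *bounded*.

**Definition 3.1.** *An* approximation *of $\boldsymbol\xi$ is a $\Xi^T$-valued process $\tilde{\boldsymbol\xi}$ on the same probability space, with finite moments of all orders, such that $P_t(\cdot\,|\,\boldsymbol\xi^t)$ is the conditional distribution of $\boldsymbol\xi_{t+1}$ given $(\boldsymbol\xi^t,\tilde{\boldsymbol\xi}^t)$ for every $t<T$. It is called*

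*(i) a* clustering *if $\tilde{\boldsymbol\xi}_{t+1}=q_t(\tilde{\boldsymbol\xi}^t,\boldsymbol\xi_{t+1})$ with Borel mappings satisfying $\|q_t(z,y)\|\le\bar Lw(z,y)^{\bar\ell}$;*

*(ii)* centered *if $\mathbb E[\boldsymbol\xi_t\,|\,\tilde{\boldsymbol\xi}^t]=\tilde{\boldsymbol\xi}_t$ for all $t$.*

**Remark 3.2.** The condition on the conditional distributions holds whenever $\tilde{\boldsymbol\xi}_t$ is a function of $\boldsymbol\xi^t$, as in Küchler (2008, Definition 3.1). It also allows independent randomization.

We write $\boldsymbol\delta\triangleq\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|$ and $\boldsymbol w\triangleq w(\boldsymbol\xi,\tilde{\boldsymbol\xi})$. The bias of the histories and the bias of the nodes are
$$\beta_n\triangleq\sum_{t=1}^T\mathbb E\Big[w(\tilde{\boldsymbol\xi}^t)^n\big\|\mathbb E[\boldsymbol\xi^t|\tilde{\boldsymbol\xi}^t]-\tilde{\boldsymbol\xi}^t\big\|\Big],\qquad\beta_n^\circ\triangleq\sum_{t=1}^T\mathbb E\Big[w(\tilde{\boldsymbol\xi}^t)^n\big\|\mathbb E[\boldsymbol\xi_t|\tilde{\boldsymbol\xi}^t]-\tilde{\boldsymbol\xi}_t\big\|\Big].$$
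Thus $\beta_n^\circ\le\beta_n\le T\,\mathbb E[\boldsymbol w^n\boldsymbol\delta]$, and $\beta_n^\circ=0$ for centered approximations.

Assumptions 2.1 and 2.2 are in force for the rest of this section. Given $\boldsymbol x\in\mathcal S(\tilde{\boldsymbol\xi})$ and $t<T$, consider the random function
$$\boldsymbol u_t(y)\triangleq V_{t+1}\big((\tilde{\boldsymbol\xi}^t,y),\boldsymbol x_t\big),\qquad y\in\Xi_{t+1}.$$
It is determined by $\tilde{\boldsymbol\xi}^t$. If $\boldsymbol x$ is bounded, Theorem 1 gives
$$\boldsymbol u_t\in C\,w(\tilde{\boldsymbol\xi}^t)^n\,\mathbb F_n. \tag{9}$$
We define two errors, one caused by the history and one by the new observation:
$$e_t'\triangleq\mathbb E\big[P_t\boldsymbol u_t(\boldsymbol\xi^t)-P_t\boldsymbol u_t(\tilde{\boldsymbol\xi}^t)\big],\qquad e_t''\triangleq\mathbb E\big[\boldsymbol u_t(\tilde{\boldsymbol\xi}_{t+1})-\boldsymbol u_t(\boldsymbol\xi_{t+1})\big].$$
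The next identity is the usual telescoping of dynamic programming. Compare the error decomposition of Keutchayan, Munger, and Gendreau (2020).

**Proposition 3.3.** *For every approximation $\tilde{\boldsymbol\xi}$ and every $\boldsymbol x\in\mathcal S(\tilde{\boldsymbol\xi})$,*
$$\mathbb E\sum_{t=1}^T\langle b_t(\tilde{\boldsymbol\xi}_t),\boldsymbol x_t\rangle-v(\boldsymbol\xi)=\sum_{t=1}^T\mathbb E\big[Q_t(\tilde{\boldsymbol\xi}^t,\boldsymbol x_t)-V_t(\tilde{\boldsymbol\xi}^t,\boldsymbol x_{t-1})\big]+\sum_{t=1}^{T-1}(e_t'+e_t''). \tag{10}$$
*The terms of the first sum on the right are nonnegative, and they vanish for the greedy decision. Moreover, $v(\boldsymbol\xi)=V_1(\xi_1,0)$.*

*Proof.* All terms are integrable by Theorem 1. The statement on the first sum follows from (3). For $t<T$, the cost at stage $t$ equals $Q_t(\tilde{\boldsymbol\xi}^t,\boldsymbol x_t)-P_t\boldsymbol u_t(\tilde{\boldsymbol\xi}^t)$. Definition 3.1 gives $\mathbb E\,\boldsymbol u_t(\boldsymbol\xi_{t+1})=\mathbb E\,P_t\boldsymbol u_t(\boldsymbol\xi^t)$, whence
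$$\mathbb E\,P_t\boldsymbol u_t(\tilde{\boldsymbol\xi}^t)=\mathbb E\,V_{t+1}(\tilde{\boldsymbol\xi}^{t+1},\boldsymbol x_t)-e_t'-e_t''.$$
Summation yields (10) with $V_1(\xi_1,0)$ in place of $v(\boldsymbol\xi)$. For $\tilde{\boldsymbol\xi}=\boldsymbol\xi$ the errors vanish, and minimizing over $\boldsymbol x$ shows that these two numbers agree. $\square$

We call $\boldsymbol\xi$ *Markovian* if every $P_t(\cdot\,|\,a)$ depends on $a_t$ only.

**Proposition 3.4.** *If $\alpha>0$ and $\boldsymbol x$ is bounded, then*
$$|e_t'|\le C\big(\beta_n+\mathbb E[\boldsymbol w^n\boldsymbol\delta^{1+\alpha}]\big).$$
*If $\boldsymbol\xi$ is Markovian or $\tilde{\boldsymbol\xi}$ is a clustering, the same holds with $\beta_n^\circ$ in place of $\beta_n$.*

*Proof.* Under a regular conditional distribution given $\tilde{\boldsymbol\xi}^t$, the function $\boldsymbol u_t$ is fixed. By (9) we may apply (4) with $a=\tilde{\boldsymbol\xi}^t$ and $a'=\boldsymbol\xi^t$. This gives
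$$\big|\mathbb E[P_t\boldsymbol u_t(\boldsymbol\xi^t)-P_t\boldsymbol u_t(\tilde{\boldsymbol\xi}^t)\,|\,\tilde{\boldsymbol\xi}^t]\big|\le Cw(\tilde{\boldsymbol\xi}^t)^n\big\|\mathbb E[\boldsymbol\xi^t|\tilde{\boldsymbol\xi}^t]-\tilde{\boldsymbol\xi}^t\big\|+C\,\mathbb E[\boldsymbol w^n\boldsymbol\delta^{1+\alpha}\,|\,\tilde{\boldsymbol\xi}^t],$$
and the first assertion follows. In the Markovian case we may take $a'=(\tilde{\boldsymbol\xi}^{t-1},\boldsymbol\xi_t)$ instead, so only the bias of the node appears.

Now let $\tilde{\boldsymbol\xi}$ be a clustering, and let $\beta_{k,t}$ denote the $t$-th summand of $\beta_k$. Then $\beta_{k,1}=0$ and
$$\beta_{k,t+1}\le\beta_k^\circ+\mathbb E\Big[w(\tilde{\boldsymbol\xi}^{t+1})^k\big\|\mathbb E[\boldsymbol\xi^t-\tilde{\boldsymbol\xi}^t\,|\,\tilde{\boldsymbol\xi}^{t+1}]\big\|\Big].$$
The vector $\tilde{\boldsymbol\xi}^{t+1}$ is a function of $(\tilde{\boldsymbol\xi}^t,\boldsymbol\xi_{t+1})$. So there is a vector-valued Borel function $\phi$ with $\|\phi(z,y)\|\le Cw(z,y)^n$ for which the last expectation equals
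$$\mathbb E\big\langle\phi(\tilde{\boldsymbol\xi}^t,\boldsymbol\xi_{t+1}),\,\boldsymbol\xi^t-\tilde{\boldsymbol\xi}^t\big\rangle=\mathbb E\Big\langle\int\phi(\tilde{\boldsymbol\xi}^t,y)P_t(dy\,|\,\boldsymbol\xi^t),\ \boldsymbol\xi^t-\tilde{\boldsymbol\xi}^t\Big\rangle.$$
Here $C$ and $n$ also depend on $k$. By (5), replacing $P_t(dy\,|\,\boldsymbol\xi^t)$ by $P_t(dy\,|\,\tilde{\boldsymbol\xi}^t)$ changes this quantity by at most $C\,\mathbb E[\boldsymbol w^n\boldsymbol\delta^{1+\alpha}]$. After the replacement the integral is a function of $\tilde{\boldsymbol\xi}^t$ of polynomial growth, so the expectation is at most $C\beta_{n,t}$. Induction over $t$ gives $\beta_k\le C(\beta_n^\circ+\mathbb E[\boldsymbol w^n\boldsymbol\delta^{1+\alpha}])$, which completes the proof. $\square$

## 4 Saddle Functions on the Diagonal

The error $e_t''$ is harder to treat, because $\boldsymbol u_t$ is not differentiable. For a Lipschitz function $u$ on a convex set $D\subset\mathbb R^s$, we measure the local oscillation of its gradient by
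$$\operatorname{osc}_u(y,r)\triangleq\inf_{g\in\mathbb R^s}\operatorname{Lip}\big(u-\langle g,\cdot\rangle;\ D\cap\mathbb B(y,r)\big).$$
The infimum, and the supremum that defines the Lipschitz constant, may be restricted to countable dense sets. Hence this quantity is jointly measurable in $y$ and in any parameter on which $u$ depends measurably.

Throughout this section, $\alpha\in(0,1]$ and $D$ is a compact convex subset of the closed unit ball. The function $F:D\times D\to\mathbb R$ is $1$-Lipschitz in each argument, $1$-semiconcave in the first and convex in the second. We put $u(y)\triangleq F(y,y)$. Constants depend only on $s$ and $\alpha$. For the different problem of diagonal restrictions of separately convex functions, see Kurka and Pokorný (2014).

Let $z_0,\dots,z_s$ be the vertices of a regular simplex with center $0$ and circumradius $R\triangleq2s$. Its inradius is $2$. For $r>0$ let $D_r\triangleq\{y:\overline{\mathbb B}(y,Rr)\subset D\}$ and
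$$H_j(y)\triangleq\frac{F(y,y+rz_j)-F(y+rz_j,y)}{r}.$$
Then $|H_j|\le2R$ wherever $H_j$ is defined. We set $G(y,r)\triangleq1$ for $y\in D\setminus D_r$, and
$$G(y,r)\triangleq r^\alpha+\sum_{j=0}^s\big(H_j(y)-H_j(y-rz_j)\big)^+\qquad\text{for }y\in D_r.$$
For a concave-convex $F$, the sum $\sum_jH_j(y)$ is proportional to the gap between the upper and lower barycentric bounds of Frauendorfer (1996) on the simplex with vertices $y+rz_j$. The following proof uses the interpolation behind those bounds.

**Proposition 4.1.** *For every $y\in D$ and $r>0$ there is a polynomial $p_{y,r}$ of degree at most two, equal to zero if $y\notin D_r$, such that*
$$\operatorname{Lip}\big(u-p_{y,r};\ D\cap\mathbb B(y,r)\big)\le C\,G(y,r).$$

*Proof.* Since $u$ is $2$-Lipschitz, we may assume $y\in D_r$. Write $G=G(y,r)$ and $y_j=y+rz_j$. Let $S$ be the simplex with these vertices, and let $\lambda_j(\cdot)$ be its barycentric coordinates. On $S\times S$ define
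$$\Pi(a,b)\triangleq\sum_{i,j}\lambda_i(a)\lambda_j(b)F(y_i,y_j),\qquad\Phi\triangleq F-\Pi.$$
The function $\Pi$ is affine in each argument. Hence $\Phi$ is $1$-semiconcave in $a$ and convex in $b$, and it vanishes at all pairs $(y_i,y_j)$. Iterating (6) shows that $\Phi(\cdot,b)$ satisfies Jensen's inequality up to an error $Cr^{1+\alpha}$, for convex combinations of at most $s+2$ points of $S$. In particular,
$$\Phi(y,y_j)\ge-Cr^{1+\alpha},\qquad-\Phi(y_j,y)\ge0. \tag{11}$$
Since $\lambda_i(y)=1/(s+1)$, we have $\sum_j\Pi(y,y_j)=\sum_j\Pi(y_j,y)$. Therefore
$$r\sum_jH_j(y)=\sum_j\Phi(y,y_j)-\sum_j\Phi(y_j,y). \tag{12}$$
This gives $\sum_jH_j(y)\ge-Cr^\alpha$. The same argument for the reflected simplex, with vertices $y-rz_j$, gives $-\sum_jH_j(y-rz_j)\ge-Cr^\alpha$. By the latter inequality, the left side of (12) is at most $CrG$. Together with (11) we obtain
$$\Phi(y,y_j)\le CrG,\qquad\Phi(y_j,y)\ge-CrG\qquad\text{for all }j.$$

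For any $a\in S$, the center is the convex combination
$$y=\frac{a}{s+1}+\sum_i\frac{1-\lambda_i(a)}{s+1}\,y_i.$$
Jensen's inequality thus extends the last two bounds to $\Phi(a,y_j)\le CrG$ and $\Phi(y_j,b)\ge-CrG$ for all $a,b\in S$. Since
$$\min_j\Phi(y_j,b)-Cr^{1+\alpha}\le\Phi(a,b)\le\max_j\Phi(a,y_j),$$
we conclude that $|\Phi|\le CrG$ on $S\times S$.

Let $a\ne a'$ lie in $\mathbb B(y,r)$, and put $a''=a'+r(a'-a)/\|a'-a\|$. Then $a''\in S$, and $a'=(1-\lambda)a+\lambda a''$ with $\lambda\le\|a'-a\|/r$. By (6),
$$\Phi(a',b)-\Phi(a,b)\ge\lambda\big(\Phi(a'',b)-\Phi(a,b)\big)-\lambda(3r)^{1+\alpha}\ge-CG\|a'-a\|.$$
Exchanging $a$ and $a'$ shows that $\Phi(\cdot,b)$ is $CG$-Lipschitz on $\mathbb B(y,r)$. The same argument applies to the concave function $-\Phi(a,\cdot)$. The assertion follows with $p_{y,r}(a)\triangleq\Pi(a,a)$. $\square$

Next we show that the increments in the definition of $G$ telescope, up to a controlled error.

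**Proposition 4.2.** *For every Borel set $E\subset D$ and every $r>0$,*
$$\int_EG(y,r)\,dy\le C\,r^\alpha|E|^{1-\alpha}.$$

*Proof.* Let $e_1,\dots,e_s$ be the standard basis. If $y\in D\setminus D_r$, then by convexity one of the points $y\pm\sqrt s\,Rr\,e_i$ lies outside $D$. For a fixed index and sign, the points $y\in D$ with this property meet each line parallel to $e_i$ in a set of length at most $\sqrt sRr$. Thus
$$|E\setminus D_r|\le\min\{|E|,Cr\}\le Cr^\alpha|E|^{1-\alpha}.$$
Also $r^\alpha|E|\le Cr^\alpha|E|^{1-\alpha}$. It remains to integrate $(H(y)-H(y-rz))^+$ over $E\cap D_r$, where $H=H_j$ and $z=z_j$ for a fixed $j$.

Suppose that $y$ and $y'=y+krz$ lie in $D$, with an integer $k\ge1$. Put $\lambda=1/k$ and $d=\|y'-y\|$. Convexity and semiconcavity along the segment from $y$ to $y'$ give
$$\begin{aligned}F(y,y+rz)&\le(1-\lambda)F(y,y)+\lambda F(y,y'),\\ F(y+rz,y)&\ge(1-\lambda)F(y,y)+\lambda F(y',y)-\lambda d^{1+\alpha}.\end{aligned}$$
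Subtracting, and arguing in the same way at the endpoint $y'$, we find
$$rH(y)-\lambda d^{1+\alpha}\le\lambda\big(F(y,y')-F(y',y)\big)\le rH(y'-rz)+\lambda d^{1+\alpha}.$$
Since $\lambda d=Rr$, this yields
$$H(y)-H(y'-rz)\le2R\,\|y'-y\|^\alpha. \tag{13}$$

For $y\in\mathbb R^s$, let $y_1,\dots,y_\nu$ be the points of $y+\mathbb Zrz$ that lie in $E\cap D_r$, ordered in the direction of $z$. Here $\nu=\nu(y)$. We retain only those with $H(y_i)>H(y_i-rz)$ and relabel them $y_1,\dots,y_\mu$. If $\mu\ge1$, then
$$\begin{aligned}\sum_{i=1}^\mu\big(H(y_i)-H(y_i-rz)\big)&=H(y_\mu)-H(y_1-rz)+\sum_{i<\mu}\big(H(y_i)-H(y_{i+1}-rz)\big)\\&\le4R+2R\sum_{i<\mu}\|y_{i+1}-y_i\|^\alpha\le C\nu^{1-\alpha}.\end{aligned}$$
We have used (13), Hölder's inequality and $\sum_i\|y_{i+1}-y_i\|\le2$.

The set $Z\triangleq\{y:0\le\langle y,z\rangle<rR^2,\ \operatorname{dist}(y,\mathbb Rz)\le1\}$ has measure at most $Cr$. Its translates by $\mathbb Zrz$ are disjoint and cover $D$. Hence $\int_Z\nu(y)\,dy\le|E|$, and
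$$\int_{E\cap D_r}\big(H(y)-H(y-rz)\big)^+dy\le C\int_Z\nu(y)^{1-\alpha}dy\le C|Z|^\alpha|E|^{1-\alpha}.\qquad\square$$

The quadratic terms of the polynomials $p_{y,r}$ are controlled by comparing neighboring scales.

**Theorem 2.** *Let $D$, $F$ and $u$ be as above, and let $0<r\le1$. If $0<\alpha<1$, then*
$$\int_E\operatorname{osc}_u(y,r)\,dy\le C\,r^\alpha|E|^{1-\alpha}\qquad\text{for every Borel set }E\subset D.$$
*If $\alpha=1$, then $\int_D\operatorname{osc}_u(y,r)\,dy\le C\,r\log(2/r)$.*

*Proof.* Let $\mathsf H(y,r)$ be the Hessian of $p_{y,r}$. If $y\in D_r$, Proposition 4.1 bounds the gradient of $p_{y,r}-p_{y,2r}$ on the whole ball $\mathbb B(y,r)$. Consequently,
$$r\,\|\mathsf H(y,r)-\mathsf H(y,2r)\|\le C\big(G(y,r)+G(y,2r)\big).$$
If $y\notin D_r$, both Hessians vanish and the inequality is trivial. Let $J$ be the least integer with $2^Jr\ge1$. Then $D_{2^Jr}$ is empty, so $\mathsf H(y,2^Jr)=0$. Summing over the scales gives
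$$\operatorname{osc}_u(y,r)\le CG(y,r)+r\|\mathsf H(y,r)\|\le C\sum_{j=0}^J2^{-j}G(y,2^jr).$$
By Proposition 4.2, the integral over $E$ is at most $Cr^\alpha|E|^{1-\alpha}\sum_{j=0}^J2^{-j(1-\alpha)}$. Both assertions follow. $\square$

## 5 Stability

For $\alpha\in[0,1]$ and $p\in[1,\infty]$ we define
$$\theta\triangleq\min\Big\{1+\alpha,\ \frac{2p}{p+1}\Big\},\qquad\Psi(\varepsilon)\triangleq\begin{cases}\varepsilon^\theta&\text{if }1+\alpha\ne\frac{2p}{p+1},\\[2pt]\varepsilon^\theta\log^\alpha(e+1/\varepsilon)&\text{if }1+\alpha=\frac{2p}{p+1}.\end{cases}$$
Here $2p/(p+1)=2$ for $p=\infty$, and $\Psi(0)=0$. The perturbed program can be unbounded even when (1) is not (Küchler, 2008, Example A.4). As in that paper, we therefore assume that it has a bounded optimal decision. The main result is the following.

**Theorem 3.** *Let Assumptions 2.1 and 2.2 hold with $\alpha\in[0,1]$, and let $p\in[1,\infty]$. There are constants $\gamma$ and $N$ with the following property. If $\tilde{\boldsymbol\xi}$ is an approximation of $\boldsymbol\xi$ whose program has a bounded optimal decision $\tilde{\boldsymbol x}$, then*
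$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\gamma\big(\beta_N+\Psi(\varepsilon)\big),\qquad\varepsilon\triangleq\Big\|\,w(\boldsymbol\xi,\tilde{\boldsymbol\xi})^N\,\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\,\Big\|_{L^p}. \tag{14}$$
*The same bound holds for $Q_1(\xi_1,\tilde{\boldsymbol x}_1)-v(\boldsymbol\xi)$, the loss from using the first-stage decision $\tilde{\boldsymbol x}_1$ in (1).*

*If $\boldsymbol\xi$ is Markovian or $\tilde{\boldsymbol\xi}$ is a clustering, then $\beta_N$ may be replaced by $\beta_N^\circ$. If in addition $\tilde{\boldsymbol\xi}$ is centered, then*
$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le\gamma\,\Psi(\varepsilon). \tag{15}$$
*The constants $\gamma$ and $N$ depend only on $s,T,\alpha,p$ and on the constants in (2), (8) and Assumptions 2.1 and 2.2.*

*Proof.* It suffices to bound $|e_t'|+|e_t''|$ as asserted, for every bounded $\boldsymbol x\in\mathcal S(\tilde{\boldsymbol\xi})$. Indeed, (10) for the greedy decision then bounds $v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)$ from above, and (10) for $\tilde{\boldsymbol x}$ bounds it from below. The latter identity then also bounds each of its nonnegative terms, and the first of these is $Q_1(\xi_1,\tilde{\boldsymbol x}_1)-v(\boldsymbol\xi)$.

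If $\alpha=0$, then (9) and Assumption 2.2(i) give $|e_t'|+|e_t''|\le C\,\mathbb E[\boldsymbol w^n\boldsymbol\delta]$, which is sufficient. If $\alpha=1$ and $p<\infty$, we replace $\alpha$ by a number in $(\frac{p-1}{p+1},1)$. This is allowed by Remark 2.3 and leaves $\Psi$ unchanged. We may thus assume that either $0<\alpha<1$ or $(\alpha,p)=(1,\infty)$, and that $0<\varepsilon<\infty$.

None of the exponents $n$ below depends on $N$. We choose $N\ge n+1$ for all of them and put $\boldsymbol\Delta\triangleq\boldsymbol w^N\boldsymbol\delta$. Since $\boldsymbol\delta\le2\boldsymbol w$ and $1\le\theta\le\min\{1+\alpha,p\}$,
$$\mathbb E[\boldsymbol w^n\boldsymbol\delta^{1+\alpha}]\le2\,\mathbb E\boldsymbol\Delta^\theta\le2\varepsilon^\theta.$$
Proposition 3.4 now gives the required bounds for $e_t'$. It remains to show that $|e_t''|\le C(\beta_N^\circ+\Psi(\varepsilon))$. We write $\boldsymbol u=\boldsymbol u_t$.

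*Step 1: the oscillation at $\boldsymbol\xi_{t+1}$.* Let $r\le1\le\rho$. We condition on $(\boldsymbol\xi^t,\tilde{\boldsymbol\xi}^t)$ and suppose that both vectors have norm at most $\rho$. Then $\boldsymbol u$ is fixed, and $\boldsymbol\xi_{t+1}$ has a density bounded by $C\rho^n$. On $\Xi_{t+1}\cap\overline{\mathbb B}(0,2\rho)$, Theorem 1(ii) and (8) represent $\boldsymbol u$ as the diagonal restriction of a function that is Lipschitz, semiconcave in its first argument and convex in its second, with constant $\Lambda\le C\rho^n$.

After scaling the arguments by $2\rho$ and dividing by $4\rho^2\Lambda$, we may apply Theorem 2. For $\alpha<1$ we take a level set of the oscillation as $E$. Integrating over the conditioning variables gives
$$\mathbb P\big[\boldsymbol w\le\rho,\ \operatorname{osc}_{\boldsymbol u}(\boldsymbol\xi_{t+1},r)>\lambda\big]\le C\rho^n\,r\,\lambda^{-1/\alpha}\qquad\text{for }\lambda>0.$$
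For $\alpha=1$ we obtain $\mathbb E[\mathbf 1_{\{\boldsymbol w\le\rho\}}\operatorname{osc}_{\boldsymbol u}(\boldsymbol\xi_{t+1},r)]\le C\rho^nr\log(2/r)$.

With this $n$, put $\boldsymbol O_r\triangleq\boldsymbol w^{-n-1}\operatorname{osc}_{\boldsymbol u}(\boldsymbol\xi_{t+1},r)$. We sum over the events $\{\rho/2<\boldsymbol w\le\rho\}$ for $\rho=1,2,4,\dots$. For $\alpha<1$ this gives $\mathbb P[\boldsymbol O_r>\lambda]\le Cr\lambda^{-1/\alpha}$, and we then integrate $\min\{\mathbb P[A],Cr\lambda^{-1/\alpha}\}$ over $\lambda$. Hence, for every event $A$,
$$\mathbb E[\mathbf 1_A\boldsymbol O_r]\le\begin{cases}C\,r^\alpha\,\mathbb P[A]^{1-\alpha}&\text{if }\alpha<1,\\ C\,r\log(2/r)&\text{if }\alpha=1.\end{cases} \tag{16}$$

*Step 2: linearization at the node.* We now condition on $\tilde{\boldsymbol\xi}^{t+1}$, which fixes $u=\boldsymbol u$ and $z=\tilde{\boldsymbol\xi}_{t+1}$. The convex set $\Xi_{t+1}$ carries a density, so it is the closure of its interior. By Rademacher's theorem there are interior points $z_i\to z$ at which $u$ is differentiable. Along a subsequence, $\nabla u(z_i)\to g$, and $\|g\|\le Cw(\tilde{\boldsymbol\xi}^{t+1})^n$ by (9).

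If $z\in\mathbb B(y,r)$, then $\|g-g'\|\le\operatorname{Lip}(u-\langle g',\cdot\rangle;\Xi_{t+1}\cap\mathbb B(y,r))$ for every vector $g'$. Therefore
$$|u(y)-u(z)-\langle g,y-z\rangle|\le2\|y-z\|\operatorname{osc}_u(y,r)\qquad\text{for }y\in\Xi_{t+1},\ r>\|y-z\|.$$
For $y=\boldsymbol\xi_{t+1}$, the left side is also at most $C\boldsymbol\Delta$, by (9).

For $j\ge0$ put $r_j\triangleq2^{-j}$, $A_j\triangleq\{r_j/2\le\boldsymbol\Delta<r_j\}$ and $\pi_j\triangleq\mathbb P[A_j]$. On $A_j$ we have $\|\boldsymbol\xi_{t+1}-z\|<r_j$, so the linearization error is at most $Cr_j\min\{1,\boldsymbol O_{r_j}\}$. The conditional expectation of the linear term is bounded in modulus by
$$Cw(\tilde{\boldsymbol\xi}^{t+1})^n\big\|\mathbb E[\boldsymbol\xi_{t+1}|\tilde{\boldsymbol\xi}^{t+1}]-\tilde{\boldsymbol\xi}_{t+1}\big\|.$$
These bounds do not involve $g$, so no measurable choice of $g$ is needed. Since $\mathbb E[\boldsymbol\Delta\mathbf 1_{\{\boldsymbol\Delta\ge1\}}]\le\varepsilon^\theta$, we arrive at
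$$|e_t''|\le C\Big(\beta_N^\circ+\varepsilon^\theta+\sum_{j\ge0}I_j\Big),\qquad I_j\triangleq r_j\,\mathbb E\big[\mathbf 1_{A_j}\min\{1,\boldsymbol O_{r_j}\}\big].$$

*Step 3: summation.* If $p=\infty$, only the indices with $r_j\le2\varepsilon$ contribute. By (16), their sum is at most $C\varepsilon^{1+\alpha}$ for $\alpha<1$, and at most $C\varepsilon^2\log(e+1/\varepsilon)$ for $\alpha=1$.

Let $p<\infty$, so that $\alpha<1$. The number $\kappa\triangleq1+\alpha-p(1-\alpha)$ has the sign of $1+\alpha-2p/(p+1)$. By the definition of $A_j$ and (16),
$$\sum_jr_j^p\pi_j\le(2\varepsilon)^p,\qquad I_j\le r_j\pi_j,\qquad I_j\le Cr_j^{1+\alpha}\pi_j^{1-\alpha}=Cr_j^\kappa\,(r_j^p\pi_j)^{1-\alpha}.$$
If $\kappa>0$, we split the sum at $r_*\triangleq\varepsilon^{p/(p+1)}$ and obtain
$$\sum_jI_j\le Cr_*^\kappa\,\varepsilon^{p(1-\alpha)}+r_*^{1-p}(2\varepsilon)^p\le Cr_*^2=C\varepsilon^{2p/(p+1)}.$$
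If $\kappa\le0$, the indices with $r_j\le\varepsilon$ contribute at most $C\varepsilon^{1+\alpha}$. For $\kappa<0$, the remaining indices contribute at most $C\varepsilon^{\kappa+p(1-\alpha)}=C\varepsilon^{1+\alpha}$. For $\kappa=0$, we use that there are at most $C\log(e+1/\varepsilon)$ remaining indices. Hölder's inequality bounds their contribution by $C\varepsilon^{1+\alpha}\log^\alpha(e+1/\varepsilon)$. In every case $\sum_jI_j\le C\Psi(\varepsilon)$. $\square$

**Corollary 5.1.** *Let all $\Xi_t$ and $X_t$ be bounded, and let Assumption 2.2 hold with $\alpha=1$. Partition $\mathbb R^s$ into cubes of side $h\le1/2$. Define $\tilde{\boldsymbol\xi}_{t+1}$ recursively as the conditional mean of $\boldsymbol\xi_{t+1}$, given $\tilde{\boldsymbol\xi}^t$ and the cube that contains $\boldsymbol\xi_{t+1}$. Then*
$$|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|=O\big(h^2\log(1/h)\big).$$
*On the other hand, the Wasserstein distance of order one between the two processes, and hence their nested distance, is at least $ch$ for some $c>0$ independent of $h$.*

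*Proof.* The process $\tilde{\boldsymbol\xi}$ is a centered clustering with $\boldsymbol\delta\le\sqrt{sT}\,h$. Its program is a finite linear program with a compact feasible set. Thus (15) applies with $p=\infty$. The tree has $O(h^{-s(T-1)})$ scenarios, and $(\boldsymbol\xi_2,\dots,\boldsymbol\xi_T)$ has a bounded density. For small $c$, the process $\boldsymbol\xi$ is therefore at distance at least $2ch$ from every scenario with probability at least $1/2$. $\square$

**Proposition 5.2.** *For every $\alpha\in[0,1]$ and $p\in[1,\infty]$ there is a sequence of programs, Markovian processes and centered clusterings with the following properties. They satisfy the hypotheses of Theorem 3 with common constants, $T\le3$ and $s\le2$. Their distances satisfy $0<\varepsilon\to0$, and $|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\ge c\,\Psi(\varepsilon)$ with a fixed $c>0$.*

*Proof.* If $1+\alpha\ne2p/(p+1)$ or $\alpha=0$, use whichever of Examples A.2 and A.3 has the smaller exponent. The remaining cases are Example A.4 for $0<\alpha<1$ and Example A.5 for $\alpha=1$. $\square$

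**Remark 5.3.** For $\alpha=0$ and $p=1$, inequality (14) has the form of Küchler's estimate. Unlike him, we work on convex state spaces and do not track the power $N$ of the weight. Example A.3 shows that Lipschitz continuous conditional distributions admit no better uniform rate, even with bounded densities. Example A.2 shows that for $\theta>1$ neither the bias term nor Assumption 2.2(iii) can be omitted. The programs in Examples A.4 and A.5 grow in size while their constants stay fixed. We do not know whether the logarithm can occur for a single fixed linear program.

## Appendix

We first give a class of processes to which the results apply.

**Lemma A.1.** *Let $\alpha\in(0,1]$, and let*
$$\boldsymbol\xi_{t+1}=g_t(\boldsymbol\xi^t)+\sigma_t(\boldsymbol\xi^t)\boldsymbol e_{t+1},$$
*where $\boldsymbol e_{t+1}$ is independent of $\boldsymbol\xi^t$, and $g_t(a)+\sigma_t(a)\boldsymbol e_{t+1}\in\Xi_{t+1}$ almost surely for each $a\in\Xi^t$. Suppose that:*

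*(i) The mappings $g_t$ and $\sigma_t$ are continuously differentiable on $\mathbb R^{st}$, and $\sigma_t(a)$ is an invertible matrix. On $\mathbb B(0,\rho)$, the norms of $g_t,\sigma_t,\sigma_t^{-1},Dg_t,D\sigma_t$ and the $\alpha$-Hölder constants of $Dg_t,D\sigma_t$ are bounded by a polynomial in $\rho$.*

*(ii) The vector $\boldsymbol e_{t+1}$ has a bounded density $\pi$ of bounded variation, and the measures $\pi(e)\,de$ and $|D\pi|$ have finite moments of all orders.*

*Then Assumption 2.2 holds.*

*Proof.* We drop the index $t$, restrict $a$ and $a'$ to norm at most $\rho$, and let $C$ and $n$ depend on the data of the lemma and on $k$. Put $\boldsymbol Y_a\triangleq g(a)+\sigma(a)\boldsymbol e$. Then $\|\boldsymbol Y_a\|\le C\rho^nw(\boldsymbol e)$ and $\|\boldsymbol Y_a-\boldsymbol Y_{a'}\|\le C\rho^nw(\boldsymbol e)\|a-a'\|$. This gives Assumption 2.2(i).

The density of $\boldsymbol Y_a$ is $\pi_a(y)=\pi(e)/|\det\sigma(a)|$, where $e=\sigma(a)^{-1}(y-g(a))$. This gives Assumption 2.2(iii). For smooth $\pi$, differentiation yields
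$$\|\nabla_a\pi_a(y)\|\le C\rho^n\,\frac{\pi(e)+w(e)\|\nabla\pi(e)\|}{|\det\sigma(a)|}.$$
Hence $\int w(y)^k|\pi_a(y)-\pi_{a'}(y)|\,dy\le C\rho^n\|a-a'\|$. Mollification and Fatou's lemma extend this bound to every $\pi$ as in (ii), and (5) follows.

Let $f\in\mathbb F_k$ and $a_\tau=a+\tau(a'-a)$. For each $\tau$, the function $f$ is almost surely differentiable at $\boldsymbol Y_{a_\tau}$. By the chain rule and Fubini's theorem,
$$P_tf(a')-P_tf(a)=\int_0^1\langle\Gamma(a_\tau),a'-a\rangle\,d\tau,\qquad\Gamma(a)\triangleq\int J(a,y)^\top\nabla f(y)\,\pi_a(y)\,dy.$$
Here $J(a,y)$ is the Jacobian of $g(\cdot)+\sigma(\cdot)e$ at $a$, evaluated at $e=\sigma(a)^{-1}(y-g(a))$. It is bounded and $\alpha$-Hölder in $a$ with constant $C\rho^nw(y)$. Together with (5), this shows that $\Gamma$ is bounded and $\alpha$-Hölder with constant $C\rho^n$, which proves (4). $\square$

In the following examples $\xi_1=0$, the first-stage decision is trivial, and decision vectors are padded with zeros where necessary. All sets $\Xi_t$ and $X_t$ are uniformly bounded. Hence the growth conditions hold and $\varepsilon\le C\|\boldsymbol\delta\|_{L^p}$. Optimal decisions exist by pointwise minimization. We use that $\Psi$ is increasing, and $c$ denotes positive constants that do not change along the sequences considered.

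The first example concerns the exponent $2p/(p+1)$, the bias and the densities.

**Example A.2.** Let $T=2$ and $\Xi_2=[-1,1]$, and minimize $\mathbb E[\boldsymbol\xi_2\boldsymbol x_2]$ over $\boldsymbol x_2\in[-1,1]$. Then $v(\boldsymbol\xi)=-\mathbb E|\boldsymbol\xi_2|$. If $\boldsymbol\xi_2$ is uniform, Assumption 2.2 holds for every $\alpha$. The centered clustering $\tilde{\boldsymbol\xi}_2=\boldsymbol\xi_2\mathbf 1_{\{|\boldsymbol\xi_2|>h\}}$ has $\varepsilon\le h^{1+1/p}$ and
$$v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)=h^2/2\ge\varepsilon^{2p/(p+1)}/2.$$
The biased approximation $(1-h)\boldsymbol\xi_2$ has $\varepsilon\le h$ and error $h/2$.

Now let $\boldsymbol\xi_2$ take each of the values $\pm h_k$, where $h_k=2^{-k^2}$ and $k\ge1$, with probability $2^{-k-1}$. Only part (iii) of Assumption 2.2 fails. Merging the pair $\pm h_k$ at zero is a centered clustering with $\varepsilon\le h_k$ and error $h_k^{1+1/k}$. So no exponent above one is possible for this process.

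The next example concerns the exponent $1+\alpha$.

**Example A.3.** Let $T=3$, $1/h\in\mathbb N$ and $g(a)=h^{1+\alpha}\sin(2\pi a/h)$. Let $\boldsymbol\xi_2$ be uniform on $[0,1]$. Given $\boldsymbol\xi_2=a$, let $\boldsymbol\xi_3$ have density $(1+g(a)y)/2$ on $[-1,1]$. The derivative $g'$ is bounded and $\alpha$-Hölder uniformly in $h$, so Assumption 2.2 holds with fixed constants.

We minimize $\mathbb E[\boldsymbol\xi_3\boldsymbol x_3]$ subject to $\boldsymbol x_3=\boldsymbol x_2\in[-1,1]$. Then
$$v(\boldsymbol\xi)=-\tfrac13\mathbb E|g(\boldsymbol\xi_2)|=-\tfrac{2}{3\pi}h^{1+\alpha}.$$
Round $\boldsymbol\xi_2$ to the midpoint of its interval $[ih,(i+1)h)$ and keep $\boldsymbol\xi_3$. This is a centered clustering with $\varepsilon\le Ch$. Since $g$ has mean zero on each interval, $v(\tilde{\boldsymbol\xi})=0$.

In the critical case, kinks on many scales contribute simultaneously.

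**Example A.4.** Let $0<\alpha<1$, $p=(1+\alpha)/(1-\alpha)$, $T=3$ and $s=2$. Let $\boldsymbol\xi_2$ be uniform on $[0,1]^2$, with first coordinate $\boldsymbol a$, and let $\Xi_3=[0,1]\times[-1,3]$. For a large integer $J$ and $0\le k<J$, put
$$\tau=\frac1{3J^2},\qquad t_k=\frac kJ,\qquad\omega_k=2^{J+k},\qquad g_k(a)=\frac{\sin(\pi\omega_ka)}{\omega_k^{1+\alpha}},\qquad\phi_k(y)=2t_ky_1-t_k^2-y_2.$$
Let $\mu_k$ be the uniform distribution on $\{t_k\le y_1\le t_k+\tau,\ 0\le\phi_k(y)\le\tau\}$, a set of area $\tau^2$. Let $\nu_k$ be its translate by $(0,2\tau)$, and let $\mu_*$ be uniform on $[0,1]\times[2,3]$. Given $\boldsymbol\xi_2$, the vector $\boldsymbol\xi_3$ has the distribution
$$\sum_k\Big[\Big(\tau^2+\frac{g_k(\boldsymbol a)}\tau\Big)\mu_k+\Big(\tau^2-\frac{g_k(\boldsymbol a)}\tau\Big)\nu_k\Big]+(1-2J\tau^2)\mu_*.$$

For large $J$ we have $|g_k|\le\tau^3$ and $\sum_k|g_k'|\le\tau$. So this is a probability measure with density at most $2$, and it is uniformly Lipschitz in $a$ in total variation. Moreover, $|\int f\,d(\mu_k-\nu_k)|\le2\tau\operatorname{Lip}(f)$, and
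$$\sum_k|g_k'(a)-g_k'(a')|\le C\sum_k\min\{\omega_k^{-\alpha},\ \omega_k^{1-\alpha}|a-a'|\}\le C|a-a'|^\alpha.$$
Thus Assumption 2.2 holds with constants independent of $J$.

At stage two we choose $x=(x_k)\in[0,\tau]^J$ at cost $-\tau^2\sum_kx_k$. At stage three we choose $(x',y,z)\in[0,\tau]^J\times\Xi_3\times[0,3]$ at cost $z$, subject to
$$x'=x,\qquad y=\boldsymbol\xi_3,\qquad z\ge\phi_k(y)+x_k'\quad\text{for all }k.$$
The constants in (2) do not depend on $J$. For $t_k\le y_1\le t_k+\tau$ and $j\ne k$,
$$\phi_j(y)-\phi_k(y)=-(t_j-t_k)^2+2(y_1-t_k)(t_j-t_k)\le-3\tau+2\tau=-\tau.$$
Hence the optimal $z$ equals $\phi_k(y)+x_k$ on the support of $\mu_k$, and it is zero on the supports of $\nu_k$ and $\mu_*$. It follows that
$$Q_2=J\tau^3/2+\sum_kg_k(a)\,(1/2+x_k/\tau).$$
If $\tilde{\boldsymbol\xi}_3=\boldsymbol\xi_3$ and $\tilde{\boldsymbol\xi}_2$ is a function of $\boldsymbol\xi_2$, we therefore have
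$$v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)=\frac12\sum_k\mathbb E\Big[\mathbb E\big[|g_k(\boldsymbol a)|\,\big|\,\tilde{\boldsymbol\xi}_2\big]-\big|\mathbb E[g_k(\boldsymbol a)\,|\,\tilde{\boldsymbol\xi}_2]\big|\Big].$$
Every integrand here is nonnegative.

Put $\eta=4^{-J}$ and $r_k=\eta\,\omega_k^{-(1-\alpha)/2}$. For each $k$, take the intervals of radius $r_k$ around the odd multiples of $1/\omega_k$ in $[0,1]$. All these intervals are disjoint. We replace $\boldsymbol a$ by the center whenever it falls into one of them, and change nothing else. This is a centered clustering.

The intervals of index $k$ have total length $\omega_kr_k$. On each of them, $g_k$ has mean zero and $|g_k|$ has mean at least $c\,\omega_k^{-\alpha}r_k$. Using $(p+1)(1-\alpha)=2$, we obtain
$$v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)\ge c\sum_k\omega_k^{1-\alpha}r_k^2=cJ\eta^2,\qquad\mathbb E\boldsymbol\delta^p\le\sum_k\omega_kr_k^{p+1}=J\eta^{p+1}.$$
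Consequently $\Psi(\varepsilon)\le C(J\eta^{p+1})^{1-\alpha}J^\alpha=CJ\eta^2$, as required.

The last example treats $\alpha=1$ and $p=\infty$. Here the logarithm comes from the interaction of costs and right-hand sides. The underlying phenomenon is that pure second derivatives do not control the mixed one in $L^1$ (Ornstein, 1962). Riesz products were used to exhibit this phenomenon by Kazaniecki and Wojciechowski (2014).

**Example A.5.** Let $\boldsymbol y$ be uniform on $[0,2\pi]$. For an absolute constant $c_0\in(0,1/4]$ chosen below, an integer $J$ and signs $\sigma_k=\pm1$, put
$$\varrho_k(y)=\prod_{0\le i<k}(1+c_0\cos4^iy),\qquad d_k=\varrho_{k+1}-\varrho_k,\qquad S_j=\sum_{0\le k<j}\sigma_kd_k.$$
Expectations of these functions refer to the argument $\boldsymbol y$.

*Choice of the signs.* If the $q_i$ are trigonometric polynomials of degree at most two, then $\mathbb E\prod_iq_i(4^i\boldsymbol y)=\prod_i\mathbb Eq_i(\boldsymbol y)$. Indeed, $\sum_im_i4^i=0$ with integers $|m_i|\le2$ forces all $m_i=0$. Hence
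$$\mathbb E|d_k|\ge c_0\,\mathbb E[\varrho_k\cos^24^k\boldsymbol y]=c_0/2.$$
Since $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1/4$, we also have
$$\mathbb E|d_kd_l|^{1/2}\le c_0\,\mathbb E\sqrt{\varrho_k\varrho_l}\le c_0(1-c_0^2/32)^{|k-l|}.$$
By the Cauchy–Schwarz inequality,
$$(c_0J/2)^2\le\Big(\mathbb E\sum_{k<J}|d_k|\Big)^2\le\mathbb E\max_{k<J}|d_k|\cdot\mathbb E\Big(\sum_{k<J}|d_k|^{1/2}\Big)^2\le CJ\,\mathbb E\max_{k<J}|d_k|.$$
The average of $|S_J(y)|$ over all choices of signs is at least $\max_{k<J}|d_k(y)|$, and $\mathbb ES_J=0$. We may therefore fix the signs so that
$$\mathbb E\,S_J^+\ge cJ. \tag{17}$$

*A local estimate.* Let $a\ne b$ lie in $[0,2\pi]$, and put $y_\tau=a+\tau(b-a)$. Let $j$ be the least index in $\{0,\dots,J\}$ with $4^j|b-a|\ge1$, and let $j=J$ if there is none. We claim that for every polynomial $\psi$ and any choice of signs,
$$\Big|\int_0^1\big(S_J(y_\tau)-S_j(a)\big)\psi(\tau)\,d\tau\Big|\le C_\psi\,c_0\,\varrho_j(a), \tag{18}$$
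where $C_\psi$ depends only on $\psi$.

We have $|\varrho_k'|\le c_04^k\varrho_k$. Moreover, either $j=0$, in which case $\varrho_j$ is constant, or $4^j|b-a|<4$. Thus $\varrho_j(y_\tau)$ and its derivative in $\tau$ are at most $e\varrho_j(a)$ in modulus.

For $k<j$ we have $|d_k'|\le2c_04^k\varrho_k\le2c_04^j3^{k-j}\varrho_j$. This gives $|S_j(y_\tau)-S_j(a)|\le4ec_0\varrho_j(a)$.

For $j\le k<J$, the trigonometric polynomial $d_k/\varrho_j$ has frequencies of modulus at least $4^k/2$. The moduli of its coefficients sum to at most $c_0(5/4)^{k-j}$. It therefore has a primitive bounded by $2c_04^{-j}(5/16)^{k-j}$. Integrating by parts and using $4^j|b-a|\ge1$, we get
$$\Big|\int_0^1d_k(y_\tau)\psi(\tau)\,d\tau\Big|\le C_\psi\,c_0\,(5/16)^{k-j}\varrho_j(a).$$
Summation over $k$ proves (18).

*A saddle function.* Define $\Phi$ and $u$ by $\Phi''=\varrho_J$ and $u''=S_J$, with vanishing values and first derivatives at $0$. The bound on the primitives, with $j=0$, shows that both functions are Lipschitz on $[0,2\pi]$ uniformly in $J$. The polynomial $\chi(\tau)=60\tau(1-\tau)-9$ satisfies $\int_0^1\chi=1$ and $\int_0^1\tau^2\chi=\int_0^1(1-\tau)^2\chi=0$. Put
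$$F(a,b)\triangleq\int_0^1\big[(2\tau-1)\,\Phi(y_\tau)+\chi(\tau)\,u(y_\tau)\big]\,d\tau.$$
Then $F(y,y)=u(y)$, and $F$ has a Lipschitz constant $\Lambda$ independent of $J$. We differentiate twice and apply (18) both to $S_J$ and to $\varrho_J-1$, which corresponds to all signs being $+1$. This yields
$$\partial_b^2F=\varrho_j(a)\big(\tfrac16+O(c_0)\big),\qquad\partial_a^2F=\varrho_j(a)\big(-\tfrac16+O(c_0)\big),$$
with absolute implied constants. We fix $c_0$ so small that $F$ is concave in $a$ and convex in $b$.

*The program.* Let $T=2$ and $\boldsymbol\xi_2=\boldsymbol y$. At stage two we minimize $\boldsymbol\xi_2x+z$ over $(x,b,z)\in[-\Lambda,\Lambda]\times[0,2\pi]\times[-C,C]$, subject to $b=\boldsymbol\xi_2$ and
$$z\ge F(a_0,b_0)+\partial_bF(a_0,b_0)(b-b_0)-a_0x\qquad\text{for all }(a_0,b_0)\in\mathcal G.$$
Here $C$ is a bound for the moduli of the right-hand sides, independent of $J$. For $\mathcal G=[0,2\pi]^2$, the saddle property shows that the optimal value at $\boldsymbol\xi_2=y$ is
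$$\min_{|x|\le\Lambda}\ \max_{a_0}\ \big\{F(a_0,y)+(y-a_0)x\big\}=u(y).$$
Let $h=2\pi\,5^{-J}$, and take for $\mathcal G$ a finite grid so fine that the optimal value is uniformly within $h^2$ of $u$. This is a linear program, and its constants in (2) do not depend on $J$.

Divide $[0,2\pi]$ into intervals of length $h$. Since $|S_J'|\le5^J$, the function $u''=S_J$ varies by at most $2\pi$ on each of them. We replace $\boldsymbol\xi_2$ by the midpoint on those intervals where $S_J$ is positive at the midpoint, and leave it unchanged elsewhere. This is a centered clustering with $\varepsilon\le Ch$. The error formula of the midpoint rule and (17) give, for large $J$,
$$v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})=\frac{h^2}{24}\,\mathbb E\,S_J^++O(h^2)\ge c\,h^2\log(1/h).$$
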